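# Bump Hunting on a High-Dimensional Torus: The Size of Persistent Homology for von Mises Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of persistent features of a von Mises kernel density estimator on the torus $\mathbb T^d$. Scale the kernel to have peak one and fix a homological dimension $q$. For every sample and every concentration, at most $d^q e^{C_q/\delta}$ features of dimension $q$ have lifetime above $\delta$. For small $\delta$ and $d\ge 1/\delta$, we construct samples with $d^q e^{c/\delta}$ such features at a concentration of order $\delta$. In the worst case over dimensions, samples and concentrations, a max-mixture needs $e^{\Theta(1/\delta)}$ components to reproduce the persistence diagram within $\delta$.

We also give an algorithm for the higher-dimensional homology of max-mixtures of product von Mises densities. For fixed $q$, it approximates the diagrams of the kernel estimator within $\delta$. Its cost in real arithmetic operations is $e^{O(1/\delta)}$ times a polynomial in $d$ and the logarithm of the concentration. Under the randomised Gap Exponential Time Hypothesis, the exponent cannot be reduced to $o(1/\delta)$.

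**keywords :** lower bounds, max-mixture, mode hunting, persistent homology, von Mises distribution

## 1 Introduction

A collection of $d$ angles, such as the torsion angles along a protein backbone, is a point of the torus $\mathbb T^d$. Bump hunting by persistent homology summarises a sample of such points through the upper level sets of a density estimator. A feature is reported when its lifetime exceeds a threshold supplied by a confidence set (Fasy et al., 2014; Sommerfeld et al., 2017).

Yu (2023) develops this programme on the torus and offers two ways to calculate the diagram. The first evaluates the von Mises kernel density estimator (KDE) on a grid of $m^d$ points. It detects homology of every dimension, at a cost exponential in $d$. The second fits a von Mises mixture and replaces the sum of its components by their maximum, following Shin et al. (2019). This is cheap, but it produces only zero-dimensional features, and Yu leaves higher dimensions for further study. We ask how far the second method can be pushed. How many components does it need to match the first, and can it recover higher-dimensional homology without a grid?

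Earlier work on related questions mostly concerns Gaussian kernels in Euclidean space. Edelsbrunner et al. (2013) and Améndola et al. (2020) construct mixtures with many more modes than components. The upper bound in the latter paper grows with both the dimension and the number of components. Lee et al. (2021) and Luo et al. (2023) approximate the highest mode of an $n$-point KDE to relative error $\epsilon$, in time $2^{\tilde O(\epsilon^{-2}\log^3 n)}$ plus a polynomial term.

The closest work is that of Carlsson and Carlsson (2024). They express a Gaussian KDE as a supremum of Gaussian functions, sample finitely many of them, and calculate homology by the nerve theorem. That last step is unavailable on the torus, where a level set of a single von Mises density can have homology in every dimension.

**Significance and Contribution of This Paper** Heights are measured relative to the peak of the kernel, and the homological dimension $q$ is fixed. We prove three pairs of bounds, each matching up to the constant in the exponent.

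1. *Components.* Every von Mises KDE is uniformly within $\delta$ of a max-mixture with $e^{O(1/\delta)}$ components (Theorem 1). Some KDEs require $e^{\Omega(1/\delta)}$ components, even if only the zero-dimensional diagram is to be matched (Corollary 2).
2. *Features.* At most $d^qe^{O(1/\delta)}$ features of dimension $q$ have lifetime above $\delta$ (Theorem 2), and some KDEs have $d^qe^{\Omega(1/\delta)}$ (Theorem 4). In particular, for large $n$ and $d\ge\sqrt n$, a sample of size $n$ can certify $e^{\Omega(\sqrt n)}$ bumps (Corollary 3).
3. *Time.* The diagrams of a max-mixture of product von Mises densities can be approximated in a number of operations polynomial in $d$ (Theorem 3). This answers Yu's question for such components. For the KDE the cost has a factor $e^{O(1/\delta)}$ (Corollary 1), and a factor $e^{\Omega(1/\delta)}$ is necessary under randomised Gap-ETH (Theorem 5).

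The upper bounds hold for every dimension and concentration. The lower bounds concern small $\delta$, dimension at least of order $1/\delta$, and concentration of order $\delta$.

Several ideas are borrowed. The tangent functions of Section 3.1 are those of Carlsson and Carlsson. We sample them at a smaller bandwidth and analyse them by the Gaussian shift used in the dual Sudakov inequality (Ledoux and Talagrand, 1991). Fibring a union of sets over a simplex of multipliers is Agrachev's method for quadratic inequalities (Agrachev and Lerario, 2012; Basu, 2008), and it is related to the ridgeline of Ray and Lindsay (2005). The nested levels in Theorem 2 follow an idea of Gromov (1981). The examples combine a discrete Hubbard–Stratonovich identity (Hirsch, 1983) with the unique-neighbour property of expander codes (Sipser and Spielman, 1996).

## 2 Definitions and Backgrounds

The letters $c,C$ denote positive absolute constants, and $C_q$ denotes a constant depending only on $q$. Their values may change between statements.

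### 2.1 Densities on the Torus

For a probability measure $P$ on $\mathbb T^d$ and $\kappa>0$, put
$$k(x,y)=\exp\Big\{-\kappa\sum_{l=1}^d\big(1-\cos(x_l-y_l)\big)\Big\},\qquad f(x)=\int k(x,y)\,P(dy).$$
We call $f$ a *smoothed density*. In the notation of Yu (2023) it is $f_\kappa/K_\kappa(0)$, and it takes values in $(0,1]$. If $P$ is an empirical measure, then $f$ is the KDE, which we also write $\hat f$.

With $\phi(x)=\sqrt\kappa\,(\cos x_l,\sin x_l)_{l\le d}\in\mathbb R^{2d}$, we have
$$k(x,y)=\exp\{-|\phi(x)-\phi(y)|^2/2\}.\tag{1}$$

A *component* is a function
$$g_j=e^{u_j},\qquad u_j(x)=c_j+\sum_{l=1}^d \operatorname{Re}\big(\overline{a_{jl}}\,e^{\mathrm ix_l}\big),\qquad c_j\in\mathbb R,\ a_{jl}\in\mathbb C.$$
It is a positive multiple of a product of von Mises densities with means $\arg a_{jl}$ and concentrations $|a_{jl}|$. This is the case $\Lambda=0$ of Yu's mixture model. A *max-mixture* of size $M$ is a function $g=\max_{j\le M}g_j$. We do not require its weights to sum to one.

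### 2.2 Persistent Homology

Homology has coefficients in $\mathbb Z/2$. Write $U_t(f)=\{x: f(x)\ge t\}$. The diagram $\mathrm{dgm}_q(f)$ records the births and deaths in $H_q(U_t(f))$ as $t>0$ decreases. Features that never die are given death time $0$. Let $N_q(f,\delta)$ be the number of features with lifetime greater than $\delta$, and let $W_\infty$ be the bottleneck distance.

We use the stability theorem in the following form (Chazal et al., 2016). Suppose two filtrations with finite-dimensional homology satisfy $A_{t+\epsilon}\subset B_t$ and $B_{t+\epsilon}\subset A_t$ for all $t>0$. Then their diagrams are within bottleneck distance $\epsilon$. In particular,
$$W_\infty(\mathrm{dgm}_q(f),\mathrm{dgm}_q(g))\le\|f-g\|_\infty.$$
The sets to which we apply this are compact and semianalytic, so their homology is finite-dimensional.

We regard $\mathbb T^d$ as an algebraic subset of $\mathbb C^d$, and we need two classical facts about fibres.

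**Lemma 1.** *Let $X$ be a compact semialgebraic set, and let $X\to Z$ be a continuous semialgebraic map with fibres $X_z$.*

(i) *If the map is onto and $\tilde H^i(X_z)=0$ for all $z$ and all $i\le q$, then it induces isomorphisms on $H_i$ for $i\le q$.*

(ii) *Let $Y\subset X$ be compact and semialgebraic. If $H^i(X_z,Y\cap X_z)=0$ for all $z$ and all $i\le q+1$, then the inclusion induces isomorphisms on $H_i$ for $i\le q$.*

Part (i) is the Vietoris–Begle theorem (Spanier, 1966). For part (ii), the Leray spectral sequence of the pair gives $H^i(X,Y)=0$ for $i\le q+1$ (Bredon, 1997, Chapter IV).

### 2.3 Confidence Sets

The following bound is standard for kernel means (Gretton et al., 2012).

**Lemma 2.** *Let $\hat f$ be the KDE of $n$ independent draws from $P$, and put $\delta_n=(1+\sqrt{\log(1/\alpha)})/\sqrt n$ for $\alpha\in(0,1)$. Then $\mathbb P(\|\hat f-f\|_\infty>\delta_n)\le\alpha$.*

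*Proof.* By (1), $k$ is positive definite with $k(x,x)=1$. Its reproducing kernel norm $\|\cdot\|_k$ therefore dominates the supremum norm, and $E\|\hat f-f\|_k^2\le1/n$. Since $k\ge0$, changing one observation changes $\|\hat f-f\|_k$ by at most $\sqrt2/n$. McDiarmid's inequality gives $\mathbb P(\|\hat f-f\|_k>n^{-1/2}+r)\le e^{-nr^2}$. □

Thus $\delta_n$ is a valid critical value for the diagram. We call a feature of $\hat f$ *significant* if its lifetime exceeds $2\delta_n$.

## 3 Calculating Persistent Homology

Section 3.1 replaces a smoothed density by a max-mixture, and Section 3.2 describes the level sets of a max-mixture. This description is used to count features in Section 3.3 and to calculate them in Section 3.4.

### 3.1 Approximation by a Max-Mixture

Fix $z_1,\dots,z_n\in\mathbb R^{2d}$ and define
$$G(z)=\frac1n\sum_{i=1}^n e^{-|z-z_i|^2/2},\qquad \omega^y_i=\frac{e^{-|y-z_i|^2/2}}{nG(y)}.$$
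The *tangent function* at $y$ is
$$g^y(z)=\exp\Big\{-\sum_i\omega_i^y\log(n\omega_i^y)-\frac12\sum_i\omega_i^y|z-z_i|^2\Big\}=G(z)\,e^{-\mathrm{KL}(\omega^y\|\omega^z)}.\tag2$$
The second expression shows that $g^y\le G$. The first shows that
$$g^y(z)=\exp\{-h-|z-m|^2/2\}\quad\text{with } h\ge0,\tag3$$
where $m=\sum_i\omega^y_iz_i$. Since $|\phi|$ is constant, $g^y\circ\phi$ is a component.

**Lemma 3.** *Let $0<\eta\le1$. Choose independently a uniform index $I$, a number $s$ uniform among the powers of two in $[\eta/16,1/4]$, and a standard normal vector $\xi$. Put $Y=z_I+\sqrt s\,\xi$. Then, for every $z$,*
$$\mathbb P\big(g^Y(z)\ge G(z)-\eta\big)\ge e^{-27/\eta}.$$

*Proof.* Put $t=G(z)$. We may assume $t\ge\eta$. Fix $s\le1/4$, and first consider $y=z+\sqrt s\,\xi$. Write $\langle\cdot\rangle$ for the average over $i$ with weights $\omega^z$, and let $b_i=\sqrt s\,\xi\cdot(z_i-z)$. Then $\omega_i^y/\omega_i^z=e^{b_i}/\langle e^b\rangle$. Two applications of Jensen's inequality give
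$$\mathrm{KL}(\omega^y\|\omega^z)\le\log\langle e^{2b}\rangle-2\log\langle e^b\rangle\le\log\langle e^{2b}\rangle-2\langle b\rangle.$$
Taking expectations over $\xi$ and using $4s\le1$, we obtain
$$E\,\mathrm{KL}(\omega^y\|\omega^z)\le\log\big\langle e^{2s|z_i-z|^2}\big\rangle\le4s\log\big\langle e^{|z_i-z|^2/2}\big\rangle=4s\log\frac1t.$$
By (2) and Markov's inequality, the set $A=\{y:g^y(z)\ge t^{1+8s}\}$ has probability at least $1/2$ under $N(z,s\,\mathrm{Id})$.

By the Cauchy–Schwarz inequality, its probability under $N(z_i,s\,\mathrm{Id})$ is at least $\frac14e^{-|z-z_i|^2/s}$. Averaging over $i$ and using Jensen's inequality once more gives
$$\mathbb P(Y\in A\mid s)\ge t^{2/s}/4.$$

Now take the power of two with $\eta/(16\sqrt t)<s\le\eta/(8\sqrt t)$. It lies in $[\eta/16,1/4]$. Since $\sqrt t\log(1/t)\le2/e$, we have
$$t-t^{1+8s}\le8st\log(1/t)\le\eta,\qquad t^{2/s}\ge e^{-24/\eta}.$$
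There are at most $3+\log_2(1/\eta)\le e^{3/\eta}/4$ possible values of $s$, which proves the lemma. □

**Theorem 1.** *For every $d$, $\kappa$, $P$ and $\delta\in(0,1]$, there is a max-mixture $g$ of size at most $e^{C/\delta}$ with $\|f-g\|_\infty\le\delta$. Its components are functions of the form (3), composed with $\phi$.*

*Proof.* Put $\eta=\delta/4$ and $n=\lceil9/\eta^2\rceil$. Draw $X_1,\dots,X_n$ from $P$ and set $z_i=\phi(X_i)$. By Lemma 2, $\|G\circ\phi-f\|_\infty\le\eta$ with probability at least $7/8$.

Let $V$ be the affine span of the $z_i$. Moving orthogonally away from $V$ multiplies $G$ and every $g^y$ by the same factor, which is at most one. It therefore suffices to approximate $G$ on $V$.

The set $\{z\in V:G(z)\ge\eta\}$ lies in $n$ balls of radius $r=\sqrt{2\log(1/\eta)}$. These balls have an $\eta$-net of size at most $\nu=n(1+2r/\eta)^n$. Draw
$$M=\lceil e^{27/\eta}\log(8\nu)\rceil\le e^{C/\delta}$$
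independent points $Y_j$ as in Lemma 3. With probability at least $7/8$, the inequality $\max_jg^{Y_j}\ge G-\eta$ holds on the whole net.

Both $G$ and the tangent functions are 1-Lipschitz. Hence $0\le G-\max_jg^{Y_j}\le3\eta$ on $V\cap\{G\ge\eta\}$, and the same bounds are trivial on the rest of $V$. Take $g=\max_jg^{Y_j}\circ\phi$. The construction succeeds with probability at least $3/4$. □

### 3.2 Level Sets of a Max-Mixture

Consider first one component $\psi$, with parameters $c_0$ and $a_l$. Put $\mu_l=\arg a_l$, chosen arbitrarily if $a_l=0$. For $S\subset[d]=\{1,\dots,d\}$, define
$$T_S=\{x:x_l=\mu_l\text{ for }l\notin S\},\qquad w_S(\psi)=\exp\Big\{c_0+\sum_l|a_l|-2\sum_{l\in S}|a_l|\Big\}.$$
The number $w_S(\psi)$ is the minimum of $\psi$ on the subtorus $T_S$. These subtori are the closed cells of the usual cell structure on $\mathbb T^d$.

**Lemma 4.** *For $t>0$, the set $U_t(\psi)$ deformation retracts onto $\bigcup\{T_S:w_S(\psi)\ge t\}$. Consequently $\dim H_i(U_t(\psi))\le d^i$, and any two components satisfy*
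$$|w_S(\psi)-w_S(\psi')|\le\|\psi-\psi'\|_\infty.$$

*Proof.* Parametrise $T_S$ by $(x_l-\mu_l)_{l\in S}\in[0,2\pi]^S$. The function $\psi$ equals $w_S(\psi)$ at the centre of this cube and is nondecreasing along rays from the centre. If $w_S(\psi)<t$, radial projection therefore retracts the part of $U_t(\psi)$ in this cell into the boundary of the cell, without leaving $U_t(\psi)$.

The sets $S$ with $w_S(\psi)<t$ form a family closed under enlargement. We can thus retract their cells in order of decreasing dimension. The remaining complex has at most $\binom di$ cells of dimension $i$.

The classes $[T_S]$ form a basis of $H_*(\mathbb T^d)$ that does not depend on $\mu$. By the retraction, $[T_S]$ lies in the image of $H_*(U_t(\psi))$ exactly when $t\le w_S(\psi)$. The last assertion follows from $U_t(\psi)\subset U_{t-\epsilon}(\psi')$, where $\epsilon=\|\psi-\psi'\|_\infty$. □

Intersections of such level sets can be complicated. We avoid them by using the fact that a geometric mean of components is again a component. For a probability vector $p$ on $[M]$, put
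$$g_p=\prod_jg_j^{p_j},\qquad a_l(p)=\sum_jp_ja_{jl}.$$

Fix $q$. Call a simplicial complex $\mathcal N$ with vertices in $[M]$ *admissible at $\tau>0$* if it has dimension at most $q+1$ and contains every $I$ with
$$1\le|I|\le q+2,\qquad\bigcap_{j\in I}U_\tau(g_j)\ne\emptyset.$$
We realise $\mathcal N$ inside the probability simplex and define
$$E_t=\{(p,x)\in\mathcal N\times\mathbb T^d:g_p(x)\ge t\}.$$

**Lemma 5.** *If $\mathcal N$ is admissible at $\tau$, then for $t\ge\tau$ and $i\le q$ the projection induces isomorphisms $H_i(E_t)\to H_i(U_t(g))$. They commute with the inclusions between levels.*

*Proof.* Since $g_p\le g$, the projection takes values in $U_t(g)$. For $x\in U_t(g)$, let $I=\{j:g_j(x)\ge t\}$. The fibre over $x$ is
$$\Big\{p\in\mathcal N:\sum_jp_ju_j(x)\ge\log t\Big\}.$$
Every $p$ in it gives positive mass to $I$. Moving $p$ linearly to its conditional distribution on $I$ retracts the fibre onto the subcomplex of $\mathcal N$ spanned by $I$.

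By admissibility, this subcomplex is the $(q+1)$-skeleton of the simplex on $I$. It is nonempty, and its reduced cohomology vanishes in dimensions at most $q$. Apply Lemma 1(i). □

### 3.3 The Number of Persistent Features

**Theorem 2.** *For every $q\ge0$, every $d$, $\kappa$, $P$, and every $\delta\in(0,1]$,*
$$N_q(f,\delta)\le d^q\,e^{C_q/\delta}.$$

*Proof.* Put $\eta=\delta/(q+6)$ and $L=\log(1/\eta)\ge1$. Take $g$ from Theorem 1 with $\|f-g\|_\infty\le\eta$, and write $u_j=-h_j-|\phi-m_j|^2/2$. Let $\mathcal N$ be the smallest complex admissible at $\eta$.

Firstly, we show that any $p,p'$ in a common simplex $I$ of $\mathcal N$ satisfy
$$\|g_p-g_{p'}\|_\infty\le4L\,|p-p'|_1.\tag4$$
There is a point $x_0$ with $-L\le u_j(x_0)\le0$ for all $j\in I$. Since $h_j\ge0$, this implies $|m_j-\phi(x_0)|\le\sqrt{2L}$. Given $x$, put $v=\phi(x)-\phi(x_0)$ and $r=\max(|v|-\sqrt{2L},0)$. Then
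$$u_j(x)=u_j(x_0)-|v|^2/2+v\cdot(m_j-\phi(x_0)),\qquad g_j(x)\le e^{-r^2/2}.$$
For every $p$ in the simplex and all $j,j'\in I$, it follows that
$$g_p(x)\,|u_j(x)-u_{j'}(x)|\le e^{-r^2/2}\big(5L+2r\sqrt{2L}\big)\le7L.$$
Differentiating $g_p(x)$ along the segment from $p$ to $p'$ proves (4).

Secondly, cut $\mathcal N$ by the hyperplanes $p_j\in\ell^{-1}\mathbb Z$, where $\ell=\lceil4L(q+2)/\eta\rceil$. This gives a polyhedral complex $\mathcal C$ with
$$|\mathcal C|\le M^{q+2}(2\ell+1)^{q+2}\le e^{C_q/\delta}$$
cells. By (4), $g_p$ varies by at most $\eta$ in supremum norm on each closed cell.

Choose a point $p_\sigma$ in each closed cell $\sigma$. For $t>0$, define
$$F_\sigma=\{x:g_{p_\sigma}(x)\ge t+(2+\dim\sigma)\eta\},\qquad Y=\bigcup_\sigma\sigma\times F_\sigma.$$
Then
$$E_{t+(q+4)\eta}\subset Y\subset E_{t+\eta}.\tag5$$
If $\sigma'$ is a proper face of $\sigma$, then $F_\sigma\subset F_{\sigma'}$. The part of $Y$ over the relative interior $\sigma^\circ$ is therefore exactly $\sigma^\circ\times F_\sigma$.

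Filter $Y$ by the skeleta of $\mathcal C$. The exact sequences of compactly supported cohomology, together with Lemma 4, give
$$\dim H_q(Y)\le\sum_\sigma\dim H_c^q(\sigma^\circ\times F_\sigma)=\sum_\sigma\dim H^{q-\dim\sigma}(F_\sigma)\le|\mathcal C|\,d^q.$$

Lastly, by (5), Lemma 5 and $\|f-g\|_\infty\le\eta$, the map
$$H_q\big(U_{t+(q+5)\eta}(f)\big)\to H_q\big(U_t(f)\big)$$
factors through $H_q(Y)$. So at most $|\mathcal C|d^q$ features are alive throughout $[t,t+(q+5)\eta]$. Every feature with lifetime above $\delta$ is alive throughout such an interval for some positive multiple $t\le1$ of $\eta$. Hence $N_q(f,\delta)\le|\mathcal C|d^q/\eta$. □

### 3.4 Higher-Dimensional Homology without a Grid

In the next theorem the concentrations may differ between components and between coordinates.

**Theorem 3.** *Fix $q$. Let $g$ be a max-mixture of size $M$ whose components take values in $[e^{-B},1]$, where $B\ge1$, and let $\delta\in(0,1]$. There is a filtered cell complex with at most*
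$$C_q\,M^{q+2}\,d^{q+1}\Big(d+\frac1\delta\log\frac{2B}\delta\Big)^{q+1}\tag6$$
*cells whose diagrams are within bottleneck distance $\delta$ of $\mathrm{dgm}_i(g)$ for all $i\le q$. A randomised algorithm calculates them, with probability one, in a number of operations polynomial in (6).*

An operation here is a real arithmetic operation or comparison, an evaluation of an elementary function, or a uniform or normal random draw.

*Proof.* Add to each $a_{jl}$ an independent uniform point of the disc of radius $\delta/(4d)$, and subtract $\delta/4$ from each $c_j$. This changes $g$ by at most $\delta/2$ and keeps the components in $[e^{-2B},1]$.

Almost surely, every square minor of the $2d\times M$ matrix with rows $(\operatorname{Re}a_{jl})_j$ and $(\operatorname{Im}a_{jl})_j$ is now nonzero. Let $\mathcal N$ be the full $(q+1)$-skeleton of the simplex, which is admissible at every level. At any $p\in\mathcal N$, at most $q+1$ of the $2d$ linear forms $\operatorname{Re}a_l(p)$, $\operatorname{Im}a_l(p)$ vanish.

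*Replacing the fibres.* Divide the circle into four arcs with vertices $(\pm1\pm\mathrm i)/\sqrt2$. For $a\in\mathbb C$, define three subsets of the circle:

- $A^0(a)=\{\zeta:\operatorname{Re}(\bar a\zeta)=|a|\}$;
- $A^+(a)=\{\zeta:\operatorname{Re}(\bar a\zeta)\ge0\}$;
- $A^\square(a)$, the subcomplex spanned by those of the four vertices that maximise $\operatorname{Re}(\bar a\zeta)$.

If $a=0$, all three are the whole circle. Otherwise each is a point or a closed arc, and $A^0(a)\subset A^+(a)\supset A^\square(a)$. The set $A^\square(a)$ is a single vertex unless $\operatorname{Re}a=0$ or $\operatorname{Im}a=0$. All three families have closed semialgebraic graphs.

For $*\in\{0,+,\square\}$, define the compact semialgebraic set
$$R_t^*=\bigcup_{|S|\le q+1}\big\{(p,x)\in\mathcal N\times\mathbb T^d:\ w_S(g_p)\ge t,\ \ e^{\mathrm ix_l}\in A^*(a_l(p))\text{ for }l\notin S\big\}.$$
We claim that the inclusions
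$$E_t\supset R_t^0\subset R_t^+\supset R_t^\square\tag7$$
induce isomorphisms on $H_i$ for $i\le q$. By Lemma 1(ii), it suffices to examine the fibres over each $p$.

Put $S_0=\{l:a_l(p)=0\}$. The fibre of $R_t^0$ is the union of the tori $T_{S\cup S_0}$ with $|S|\le q+1$ and $w_S(g_p)\ge t$. Since $w_{S\cup S_0}=w_S$, this is a subcomplex of the retract in Lemma 4, and it contains the $(q+1)$-skeleton of that retract. This settles the first inclusion.

For the other two, the identity map $(S^1,A^*(a))\to(S^1,A^+(a))$ is a homotopy equivalence of pairs. Maps and homotopies of pairs, applied coordinatewise, preserve each product in the definition of the fibres. So these inclusions are homotopy equivalences on each fibre.

By (7) and Lemma 5, the filtration $R_t^\square$ has the same diagrams as $g$ in dimensions at most $q$.

*Discretising the base.* Put $\eta=\delta/(2q+4)$ and $\epsilon=\eta/(q+2)$. Cut $\mathcal N$ by the hyperplanes
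$$\operatorname{Re}a_l(p)=0,\qquad\operatorname{Im}a_l(p)=0,\qquad p_j=\frac{\epsilon}{2B}(1+\epsilon)^r\quad(r=0,1,\dots).$$
On $0\le p_j\le\epsilon/(2B)$, the function $g_j^{p_j}$ varies by at most $\epsilon$. The same holds between any two consecutive cuts in $p_j$, because $y-y^{1+\epsilon}\le\epsilon$ for $y\in[0,1]$. Hence $g_p$ varies by at most $\eta$ on each closed cell $\sigma$, and by Lemma 4 so does every $w_S(g_p)$.

Choose $p_\sigma\in\sigma^\circ$. The set $A^\square(a_l(p))$ is constant on $\sigma^\circ$; call it $A_l(\sigma)$. It can only grow when $\sigma$ is replaced by a face.

For a product $Q=\prod_lQ_l$ of closed cells of the circle, let $S(\sigma,Q)=\{l:Q_l\not\subset A_l(\sigma)\}$. Our complex $\mathcal X$ consists of the cells $\sigma\times Q$ with $|S(\sigma,Q)|\le q+1$, and we give them the values
$$v(\sigma\times Q)=w_{S(\sigma,Q)}(g_{p_\sigma})-\eta\dim\sigma.\tag8$$
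Passing to a face can only shrink $S(\sigma,Q)$. The term $\eta\dim\sigma$ compensates for the change of $p_\sigma$, so the value cannot decrease. The cells with value at least $t$ thus form a subcomplex $\mathcal X_t$.

Checking each open cell gives
$$R^\square_{t+(q+2)\eta}\subset\mathcal X_t,\qquad\mathcal X_{t+\eta}\subset R^\square_t\qquad(t>0).$$
By stability, the total error is at most $\delta/2+(q+2)\eta=\delta$.

*Size.* There are at most $M^{q+2}$ simplices. Each has dimension at most $q+1$ and is cut by at most $C_q(d+\delta^{-1}\log(2B/\delta))$ hyperplanes. For each $\sigma$, at most $q+1$ of the sets $A_l(\sigma)$ are not single vertices, so there are at most $(d+1)^{q+1}8^{2q+2}$ choices of $Q$. This gives (6).

Hyperplane arrangements in fixed dimension can be enumerated in polynomial time. The diagrams then follow by reducing the boundary matrix (Edelsbrunner and Harer, 2010). □

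Algorithm 1 combines the two constructions.

> **Algorithm 1** Persistent homology of a smoothed density
>
> **input:** independent draws from $P$ (for a KDE, resampled data), $\kappa$, $q$, $\delta$
>
> **(Select components)** Form the random max-mixture of Theorem 1 with accuracy $\delta/2$.
>
> **(Build the complex)** Form $\mathcal X$ and the values (8) with accuracy $\delta/2$.
>
> **(Calculate persistence)** Reduce the boundary matrix of $\mathcal X$.
>
> **return** the diagrams in dimensions $0,\dots,q$

**Corollary 1.** *With probability at least $3/4$, Algorithm 1 returns diagrams within $\delta$ of $\mathrm{dgm}_i(f)$ for all $i\le q$. It uses $e^{C_q/\delta}\,(d\log(3+\kappa))^{O(q+1)}$ operations.*

*Proof.* By (2), the selected components satisfy the assumption of Theorem 3 with $B=\log n+2\kappa d$, where $n=O(\delta^{-2})$ is the number of draws. Substitute this and $M\le e^{C/\delta}$ in (6). □

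## 4 Examples and Lower Bounds

### 4.1 Smoothed Densities with Many Features

We identify $x\in\{0,\pi\}^d$ with the sign vector $s=(\cos x_l)_l$. If $P$ is supported on these points, then
$$f(x)=e^{-\kappa d}\sum_{\sigma\in\{\pm1\}^d}P(\sigma)\exp\Big\{\kappa\sum_l\sigma_l\cos x_l\Big\}.\tag9$$
This is a convex function of $(\cos x_l)_l\in[-1,1]^d$. The next lemma makes its values at the sign vectors equal to the weights of an Ising model.

**Lemma 6.** *Let $\Gamma$ be a loopless multigraph on $[d]$ with degrees at most $D$, where $D\ge1$. Let $0<\kappa\le1$ and $|b_l|\le\kappa/2$, and put*
$$\theta=\tfrac12\log\cosh(\kappa/D)\in\Big[\frac{\kappa^2}{6D^2},\frac{\kappa^2}{4D^2}\Big].$$
*There is a distribution $P$ on $\{0,\pi\}^d$ such that*
$$f(s)\propto\exp\Big\{\sum_lb_ls_l-\theta\sum_{\{l,l'\}\in\Gamma}s_ls_{l'}\Big\},\qquad s\in\{\pm1\}^d.$$

*Proof.* Orient the edges and give them independent uniform signs $\varepsilon_{ll'}$. With $e_l$ the coordinate vectors, put
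$$v=b+\frac\kappa{2D}\sum_{(l,l')\in\Gamma}\varepsilon_{ll'}(e_l-e_{l'}).$$
Then $|v_l|\le\kappa$, and
$$E\,e^{v\cdot s}=e^{b\cdot s}\prod_{\Gamma}\cosh\frac{\kappa(s_l-s_{l'})}{2D}=e^{b\cdot s}\prod_\Gamma e^{\theta(1-s_ls_{l'})}.$$
For $s_l=\pm1$ we also have the identity
$$e^{v_ls_l}=\sum_{\sigma_l=\pm1}\frac{\sinh(\kappa+\sigma_lv_l)}{\sinh2\kappa}\,e^{\kappa\sigma_ls_l},\tag{10}$$
whose coefficients are nonnegative. Take $P(\sigma)\propto E\prod_l\sinh(\kappa+\sigma_lv_l)$ and compare with (9). □

We apply this to a model with many ground states separated by deep valleys. Its constraints come from the following standard expansion property, proved in the Appendix.

**Lemma 7.** *Let $\gamma=2^{-18}$ and let $d$ be a positive multiple of $2^{18}$. There are eight partitions of $[d]$ into blocks of size 128 with the following property. Every set $S$ with $1\le|S|\le\gamma d$ meets at least $2|S|$ of the $d/16$ blocks in exactly one point.*

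**Theorem 4.** *There is an absolute constant $c>0$, and for each $q\ge0$ a number $\delta^*_q>0$, with the following property. For $\delta\le\delta^*_q$ and $d\ge1/\delta$, there are $\kappa\asymp\delta$ and a distribution $P$ on $\mathbb T^d$ such that*
$$N_q(f,\delta)\ge d^q\,e^{c/\delta}.$$
*The distribution may be chosen to have a smooth positive density, or to be the empirical measure of $\lceil9/\delta^2\rceil$ points.*

*Proof.* Let $d_0\ge q$ be a positive multiple of $2^{18}$ with $d_0\le d/2$, to be chosen below. Put $\kappa=1/d_0$ and $R=\gamma d_0$. We work on $\mathbb T^{d_0}$ first.

*Many peaks of equal height.* Take the blocks of Lemma 7. The vector of block sums $(\sum_{l\in\mathcal B}s_l)_{\mathcal B}$ has at most $129^{d_0/16}\le2^{d_0/2}$ possible values. Some value $(y_{\mathcal B})$ is therefore shared by a set $\mathcal S$ of at least $2^{d_0/2}$ sign vectors. Define
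$$\mathcal H(s)=\sum_{\mathcal B}\Big(\sum_{l\in\mathcal B}s_l-y_{\mathcal B}\Big)^2.$$

Apply Lemma 6 with one edge for each pair within each block, with $D=1024$, and with $b_l=\theta\sum_{\mathcal B\ni l}y_{\mathcal B}$. This is allowed because $|b_l|\le\theta D\le\kappa/2$. Expanding the squares shows that the resulting distribution $P_0$ has a smoothed density $f_0$ with
$$f_0(s)=\beta\,e^{-\theta\mathcal H(s)/2}.$$
Here $\beta\ge e^{-2}$, because $k\ge e^{-2\kappa d_0}$.

*Valleys around the peaks.* If $s\in\mathcal S$ and $s'$ differs from $s$ in $j$ places, where $1\le j\le R$, then Lemma 7 gives $\mathcal H(s')\ge8j$. In particular, distinct members of $\mathcal S$ differ in more than $R$ places.

Extend the Hamming distance from $s$ to the torus by
$$\rho_s(x)=\sum_l(1-s_l\cos x_l)/2.$$
If $\rho_s(x)=R$, then $(\cos x_l)_l$ lies in a slice of the cube. Since $R$ is an integer, the vertices of this slice are the sign vectors at distance $R$ from $s$. Convexity in (9) gives
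$$f_0(x)\le\beta e^{-4\theta R}\qquad\text{whenever }\rho_s(x)=R.\tag{11}$$

*Features of dimension $q$.* Write a point of $\mathbb T^d$ as $(x,y)\in\mathbb T^{d_0}\times\mathbb T^{d-d_0}$. Let $P$ be the product of $P_0$ and the point mass at $0$, so that
$$f(x,y)=f_0(x)\exp\Big\{-\kappa\sum_l(1-\cos y_l)\Big\}.$$
Put $t_1=\beta e^{-2\kappa q}\ge e^{-4}$ and $t_0=t_1e^{-4\theta R}$. For $s\in\mathcal S$ and $S\subset[d-d_0]$ with $|S|=q$, the $q$-torus
$$Z_{s,S}=\{s\}\times\{y:y_l=0\text{ for }l\notin S\}$$
lies in $U_{t_1}(f)$. We show that these cycles are linearly independent in $H_q(U_t(f))$ for $t_0<t\le t_1$.

By (11), $f\le t_0$ wherever $\rho_s(x)=R$ and $y_S=(\pi,\dots,\pi)$. So there is a small open cube $O$ about $(\pi,\dots,\pi)$ such that no point of $U_t(f)$ has both $\rho_s(x)=R$ and $y_S\in O$.

Map $U_t(f)$ to the $q$-sphere $O\cup\{\infty\}$ as follows. Send $(x,y)$ to $y_S$ if $\rho_s(x)<R$ and $y_S\in O$, and to $\infty$ otherwise. The choice of $O$ makes this map continuous. It is constant on $Z_{s',S'}$ unless $(s',S')=(s,S)$, and it has degree one on $Z_{s,S}$. For $q=0$, the set $O$ is a point and the map separates $Z_{s,\emptyset}$ from all the other cycles. This proves independence.

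Consequently $f$ has at least $2^{d_0/2}\binom{d-d_0}q$ features of dimension $q$ with lifetime at least
$$t_1-t_0\ge c_1/d_0,\qquad c_1=e^{-4}\gamma/(3D^2).$$

*Choice of parameters.* Let $d_0$ be the largest multiple of $2^{18}$ with $c_1/d_0\ge4\delta$. For small $\delta$ we have $\max\{q,c_1/(8\delta)\}\le d_0\le d/2$. Also $\binom{d-d_0}q\ge(d/(2q))^q$ when $q\ge1$. Hence
$$N_q(f,3\delta)\ge d^qe^{c/\delta}$$
once $\delta^*_q$ is small enough.

By stability, every smoothed density $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$ satisfies $N_q(\tilde f,\delta)\ge N_q(f,3\delta)$. One such $\tilde f$ comes from convolving $P$ with a sufficiently concentrated product von Mises density. By Lemma 2, another comes from a suitable sample of size $\lceil9/\delta^2\rceil$. □

**Corollary 2.** *For small $\delta$ and $d\ge1/\delta$, there is a von Mises KDE $\hat f$ on $O(\delta^{-2})$ points of $\mathbb T^d$ with the following property. Let $g$ be the maximum of $M$ functions whose nonempty upper level sets are path connected. If $W_\infty(\mathrm{dgm}_0(g),\mathrm{dgm}_0(\hat f))\le\delta$, then $M\ge e^{c/\delta}$.*

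*Proof.* The persistence module $H_0(U_t(g))$ is a quotient of a sum of $M$ interval modules, so its diagram has at most $M$ points. Each feature of $\hat f$ with lifetime above $2\delta$ must be matched to one of them. Apply Theorem 4 with $2\delta$. □

This covers our components and also the elliptical components of Yu (2023), whatever method is used to fit them.

**Corollary 3.** *Fix $q$ and $\alpha$. A KDE on $n$ points of $\mathbb T^d$ has at most $d^qe^{O(\sqrt n)}$ significant features of dimension $q$. For large $n$ and $d\ge\sqrt n$, there are a concentration and a smooth sampling density for which it has at least $d^qe^{\Omega(\sqrt n)}$, with probability at least $1-\alpha$.*

*Proof.* The upper bound follows from Theorem 2 with $\delta=n^{-1/2}\le2\delta_n$. For the lower bound, apply Theorem 4 with $\delta=4\delta_n$. On the event $\|\hat f-f\|_\infty\le\delta_n$, stability gives $N_q(\hat f,2\delta_n)\ge N_q(f,4\delta_n)$. □

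### 4.2 A Lower Bound on Calculation Time

Theorem 4 does not by itself rule out a fast algorithm, because an approximate diagram can be written briefly as a list of points with multiplicities. For a bound on time we use the following hypothesis.

**(H)** There are constants $D\ge1$ and $\epsilon,c_0>0$ such that no bounded-error randomised algorithm solves the following problem in time $O(2^{c_0d})$. The input is a graph on $d$ vertices with degrees at most $D$, and an integer $r$. The task is to distinguish a maximum cut of size at least $r$ from one of size at most $r-\epsilon d$.

Hypothesis (H) follows from the randomised Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Theorem 5.** *Under (H), no bounded-error randomised algorithm approximates $\mathrm{dgm}_0(\hat f)$ within bottleneck distance $\delta$ in time $e^{o(1/\delta)}\mathrm{poly}(n,d)$. This holds even for data in $\{0,\pi\}^d$ and $\kappa=1/d$.*

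*Proof.* We may assume $0\le r\le Dd/2$. Apply Lemma 6 to the input graph with $b=0$ and $\kappa=1/d$. Then $f(s)=f(0)e^{2\theta\,\mathrm{cut}(s)}$, where $f(0)\ge e^{-2}$ is the value at the origin of the torus.

By convexity in (9), the maximum of $f$ is attained at a sign vector. The two cases of (H) therefore give, respectively,
$$\max f\ge f(0)e^{2\theta r}\qquad\text{and}\qquad\max f\le f(0)e^{2\theta r}-c_2/d,$$
where $c_2>0$ depends only on $D$ and $\epsilon$. Moreover $e^{2\theta r}\le2$.

The distribution $P$ can be sampled efficiently. The two coefficients in (10) sum to $\cosh v_l/\cosh\kappa\le1$. Draw $v$, then draw each $\sigma_l$ using these coefficients as probabilities, and restart if any coordinate receives no value. An attempt succeeds with probability at least $(\cosh\kappa)^{-d}\ge e^{-1/2}$, and the accepted vector has law $P$. Rounding the probabilities to polynomially many bits changes the law negligibly.

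Put $\delta=c_2/(20d)$. By Lemma 2, a sample of size $n=O(d^2)$ has $\|\hat f-f\|_\infty\le\delta$ with probability at least $0.99$. The longest lifetime in $\mathrm{dgm}_0(\hat f)$ is $\max\hat f$. An approximate diagram thus determines $\max f$ within $3\delta$, while $\hat f(0)$ determines $f(0)e^{2\theta r}$ within $2\delta$. These estimates separate the two cases, so the supposed algorithm would solve the problem in (H) in time $2^{o(d)}$. □

## 5 Conclusion and Discussions

Firstly, a max-mixture can replace the grid in every fixed homological dimension. At a fixed accuracy relative to the peak of the kernel, the cost is polynomial in the dimension of the torus. In the worst case, the exponential dependence on $1/\delta$ is unavoidable for the number of components and the number of features. Under (H) it is also unavoidable for the running time.

Secondly, the examples need a large dimension and a small concentration, and their constants are very poor. They place no restriction on the two-dimensional analyses of Yu (2023). We have also not optimised the dependence on $q$. Our bound on the size of the complex is of order $d^{2q+2}$, while the number of persistent features is at most of order $d^q$, so a smaller complex may exist.

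Thirdly, Theorem 3 requires product components. A multivariate von Mises density with $\Lambda\ne0$ can itself have several modes (Mardia and Voss, 2014), and Lemma 4 then fails. We do not know which restrictions on $\Lambda$ allow a calculation polynomial in $d$.

## Appendix

*Proof of Lemma 7.* Choose the eight partitions independently and uniformly. Fix $S$ with $|S|=j\le\gamma d$. Reveal the blocks containing its elements one at a time, in each partition, for a total of $8j$ steps.

Call a step a *repeat* if its block already contains an earlier element of $S$. Given the past, a repeat has probability at most $128j/(d-j)\le256j/d$. The probability of at least $3j$ repeats is therefore at most $2^{8j}(256j/d)^{3j}$. Summing over all sets $S$ gives at most
$$\sum_{1\le j\le\gamma d}\Big(\frac{ed}j\Big)^j2^{8j}\Big(\frac{256j}d\Big)^{3j}\le\sum_{j\ge1}\big(e\,2^{32}\gamma^2\big)^j=\sum_{j\ge1}(e/16)^j<1.$$
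Hence for some choice of partitions, every such $S$ has fewer than $3j$ repeats.

A block containing $r\ge2$ elements of $S$ accounts for $r-1\ge r/2$ repeats. Such blocks therefore use at most $6j$ of the $8j$ steps. At least $2j$ blocks meet $S$ in exactly one point. □
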